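# The Price of Semiglobal Preservation in Hybrid Avoidance of Equal Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single integrator in $\mathbb R^n$, $n\ge2$, has to reach the origin while avoiding $N$ known balls of radius $\epsilon$. The concentric balls of a fixed radius $\epsilon'>\epsilon$ are disjoint and exclude the origin, and outside them the feedback must equal the nominal linear law. We consider hybrid controllers with $q\ge2$ locally Lipschitz modes, under bounded measurement noise and for the worst placement of the obstacles. For fixed $n$ and $q$, the largest noise compatible with at most $J$ jumps is of order $N^{-1/((n-1)(q-1)J)}$. For a fixed small noise level, the least possible number of jumps is of order $1+\log N/\log q$. If the nominal law need not be preserved, two modes and one jump tolerate a noise level independent of $N$.

## I. Introduction

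Continuous time-invariant feedback cannot steer a vehicle around an obstacle from every initial condition [2], and hybrid feedback is an established remedy that also withstands small measurement noise [3]. For one ball in $\mathbb R^n$, Berkane, Bisoffi and Dimarogonas [1] gave a hybrid controller with three modes and at most three jumps. It has the *semiglobal preservation* property of [4]: outside a prescribed neighbourhood of the obstacle it applies the nominal law $u=-k_0x$.

Later designs handle many obstacles. The controller of [5] avoids $N$ ellipsoids with $3N$ logic states and retains preservation. That of [6] avoids unknown convex obstacles, using real-valued memory. The recent planar design of [7] attaches a bank of warped potentials to each disk. These designs switch on engaging an obstacle and again on leaving it, and their robustness statements concern sufficiently small noise. We know of no earlier bound that relates the noise level, the number of modes and the number of jumps for all preserving controllers.

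In this work, we determine that relation up to constants for obstacles of equal radius, when either the number of modes or a small noise level is fixed. For example, the three modes and three jumps of [1] suffice for any number $N$ of balls, but the best worst-case noise margin with this budget is of order $N^{-1/(6(n-1))}$. At a fixed small noise level, two modes need order $\log N$ jumps, and a bounded number of jumps needs polynomially many modes.

The cause is that the nominal flow contracts. Whatever a controller does near a distant obstacle has shrunk below the noise level when the vehicle reaches a much closer one. The noise then decides where the vehicle arrives, and every mode has an arrival point that leads to a jump.

Several ingredients are borrowed. We collapse balls to points as in the navigation transform [8], which yields a modulation matrix of the kind used in [9]. Switching near an undesired equilibrium to a law whose equilibria lie elsewhere is the idea of synergistic control [10], [7]. The furthest-in-future rule and the cyclic adversary come from paging [11], [12], and the counting by weights resembles heavy-path decomposition [13].

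Section II collects notation and a geometric lemma, and Section III states the problem. Section IV constructs the controllers, Section V proves the main result, and Section VI gives an example. The lemmas are proved in the appendix.

## II. Preliminaries

The closed Euclidean ball with centre $c$ and radius $r$ is $\mathcal B_r(c)$, and $d_+:=\max(d,0)$. For $z\neq0$ we write $\hat z:=z/\|z\|$, $\pi^\parallel(z):=\hat z\hat z^\top$ and $\pi^\perp(z):=I_n-\pi^\parallel(z)$. In any norm,
$$\left\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\right\|\le \frac{2\|z-z'\|}{\|z\|}.\tag{1}$$

Suppose that unit vectors $\hat c_1,\dots,\hat c_N$ are given, with integer *levels* $k_i\ge1$. The *scale* of level $k$ is $s_k:=2^{-k}$. For each $k$, take a maximal subset of $\{\hat c_i:k_i=k\}$ with mutual distances at least $s_k/2$. A *cell* is a pair $(k,o)$ with $o$ in this subset. Assign each $i$ to one cell $(k_i,o)$ with $\|\hat c_i-o\|\le s_{k_i}/2$. The *weight* of $(k,o)$ is the number of indices $j$, of any level, with $\|\hat c_j-o\|\le s_k$. It lies in $[1,N]$.

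Given $\bar q\ge2$, a *mark* $\alpha$ is a cell together with a *colour* in $\{0,\dots,\bar q-1\}$. It inherits the scale $s(\alpha)$ and the weight $\mu(\alpha)$ of its cell.

**Lemma 1.** *Let $b:=1/(40\bar q)$. There is $B>1/b$, depending only on $n$ and $\bar q$, such that for every $\tau\in(0,1/B]$ the marks can be given unit directions $v(\alpha)$ with the following properties.*

1. *If $\alpha$ belongs to the cell $(k,o)$, then $\|v(\alpha)-o\|\le s_k/4$.*
2. *Directions of distinct marks of level $k$ are at least $bs_k$ apart.*
3. *If $s(\alpha)<s(\alpha')$ and $\|v(\alpha)-v(\alpha')\|\le\tau s(\alpha')$, then $\mu(\alpha)\le(B\tau)^{n-1}\mu(\alpha')$.*

Hybrid solutions, maximality, completeness and stability are understood as in [14].

## III. Problem Formulation

Fix $n\ge2$ and $0<\epsilon<\epsilon'$. The vehicle obeys $\dot x=u$ among the obstacles $\mathcal B_\epsilon(c_i)$, $i=1,\dots,N$. The free space is $\mathcal W:=\{x:\|x-c_i\|\ge\epsilon\text{ for all }i\}$.

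**Assumption 1.** The balls $\mathcal B_{\epsilon'}(c_i)$ are pairwise disjoint and do not contain the origin.

A configuration satisfying Assumption 1 is called a *world*. A *controller* has modes $m\in Q:=\{0,\dots,q-1\}$ and may depend on the world. Each mode has closed flow and jump sets with $\mathcal F_m\cup\mathcal J_m\supset\mathcal W$, a locally Lipschitz law $\kappa(\cdot,m)$ on $\mathcal F_m$, and a jump map $\mathbf M(\cdot,m)$ on $\mathcal J_m$ with nonempty values and closed graph.

A *$\delta$-solution* is a solution, starting in $\mathcal W\times Q$, of
$$\begin{aligned}
&\dot x\in\{\kappa(y,m):y\in\mathcal F_m\cap\mathcal B_\delta(x)\},&&\dot m=0,\\
&m^+\in\textstyle\bigcup\{\mathbf M(y,m):y\in\mathcal J_m\cap\mathcal B_\delta(x)\},&&x^+=x.
\end{aligned}\tag{2}$$
Here $y$ is the measured position. The $0$-solutions are called *noise-free*. The objectives are:

- i) every $\delta$-solution remains in $\mathcal W\times Q$;
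- ii) the set $\{0\}\times Q$ is globally asymptotically stable without noise, and every maximal $\delta$-solution is complete with $\limsup\|x\|\le\delta$;
- iii) $\kappa(y,m)=-y$ for all $y\in\mathcal F_m$ outside $\bigcup_i\mathcal B_{\epsilon'}(c_i)$.

These are robust versions of the objectives of [1], with time rescaled so that $k_0=1$. In [1] the mode must also converge to $0$. Our impossibility results hold a fortiori under that requirement.

Let $J^*(N,q,\delta)$ be the least $J$, possibly infinite, such that every world with at most $N$ obstacles has a $q$-mode controller that meets i)–iii) and whose $\delta$-solutions jump at most $J$ times. The *noise margin* is
$$\delta^*(N,q,J):=\sup\{\delta:J^*(N,q,\delta)\le J\}.$$

## IV. Proposed Hybrid Control Algorithm

Decreasing $\epsilon'$ preserves Assumption 1 and strengthens iii), so in all constructions we take $\epsilon'\le2\epsilon$. Set
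$$\eta:=(\epsilon'-\epsilon)/5,\qquad r:=\epsilon+2\eta,\qquad R_i:=\|c_i\|.$$
The *zone* of obstacle $i$ is $\mathcal O_i:=\mathcal B_{\epsilon'-\eta}(c_i)$. With $b$ from Lemma 1, fix $\beta\in(0,\eta/8]$ such that $(r+2\beta)^2\le r^2+(b\eta/8)^2$.

The letter $C$ denotes positive constants, varying from line to line, that depend only on $n,\epsilon,\epsilon',\bar q$. For instance, $R_i/C\le\|x\|\le CR_i$ on $\mathcal O_i$.

**Assumption 2.** The gain $K$ is sufficiently large in terms of $n,\epsilon,\epsilon',\bar q$. The bound $\delta_0$ is sufficiently small in terms of these and $K$. Finally, $0<\delta\le\delta_0$ and $\sigma:=K^2\delta$.

### A. Feedback law, flow sets and jump sets

For each obstacle $i$ and mode $m$ we shall select a unit vector $v_{i,m}$ and a successor mode $m'=m'(i,m)$ such that
$$R_i\|v_{i,m}-\hat c_i\|\le\eta/4,\qquad R_i\|v_{i,m}-v_{i,m'}\|\ge b\eta/8.\tag{3}$$
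Mode $m$ encloses obstacle $i$ in the ball of radius $r$ about $a_{i,m}:=R_iv_{i,m}$. Its *pole* is $P_{i,m}:=(R_i+r)v_{i,m}$ and its *core* is $\mathcal B_{r+5\sigma}(a_{i,m})$. The pole lies well outside the enclosing ball of the successor, since
$$\|P_{i,m}-a_{i,m'}\|^2=r^2+R_i(R_i+r)\|v_{i,m}-v_{i,m'}\|^2\ge(r+2\beta)^2.\tag{4}$$

Fix a function $h$ that vanishes on $(-\infty,0]$ and is smooth with $h'\ge1$ on $[0,\infty)$, such that $h(d)=d$ on $[0,\beta/2]$ and $h(d)=r+d$ for $d\ge\beta$. For $y\in\mathcal O_i$, dropping the indices $i$ and $m$, let $d:=\|y-a\|-r$ and $\omega:=(y-a)/\|y-a\|$, and define
$$\Phi(y):=a+h(d)\omega,\qquad\lambda(y):=\frac{h(d)}{r+d},\qquad A(y):=\pi^\perp(\omega)+\frac{\lambda(y)}{h'(d)}\pi^\parallel(\omega).$$
The last term is zero for $d\le0$. Outside the zones put $\Phi(y):=y$, $\lambda:=1$, $A:=I_n$ and $d:=\infty$.

The map $\Phi$ sends each zone onto itself and is a bijection from $\{d>0\}$ onto the complement of the centres $a_{i,m}$. On $\{d>0\}$ its Jacobian $\Phi'$ is bounded by $C$, is locally $C$-Lipschitz, and satisfies $\Phi'A=\lambda I_n$.

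On $\mathcal Y:=\{y:\|y-c_i\|\ge\epsilon/2\text{ for all }i\}$, the feedback law is
$$\kappa(y,m):=f(y)+\Phi'(y)^{-1}G(y),\qquad f(y):=-A(y)\Phi(y)+\frac{R(\sigma-d)_+}{r+d}\,\omega.\tag{5}$$
For $d\le0$, the term $-A\Phi=-\pi^\perp(\omega)a$ is a boundary-following law as in [1], and the other term of $f$ pushes outward. The *correction* $G$ is specified later. It will be locally Lipschitz and satisfy
$$\|G(y)\|\le C\big(K\delta+\sigma\lambda(y)\big)\|\Phi(y)\|,\qquad G(y)=0\ \text{ if }d(y)\le2\sigma\text{ or }\|y\|\le\eta/4.\tag{6}$$
The correction term in (5) is zero wherever $G=0$.

The flow set $\mathcal F_m$ is $\mathcal Y$ minus the open balls of radius $3\sigma$ about the poles $P_{i,m}$. The jump set is $\mathcal J_m:=\bigcup_i\mathcal B_{4\sigma}(P_{i,m})$, and on its $i$-th ball $\mathbf M(y,m):=\{m'(i,m)\}$.

Write $z:=\Phi(x)$, using the map of the current mode. Every jump occurs with $x$ within $5\sigma$ of a pole, hence in a core. By (4), immediately after the jump $d(x)\ge\beta$ and $z=x$. Away from the cores, $z$ nearly follows the nominal flow.

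**Lemma 2.** *Assume (3) and (6). Along flows with $d(x)\ge5\sigma$ and $\|x\|\ge\eta/8$,*
$$\dot z=-\lambda(x)z+G(y)+w,\qquad\|w\|\le C\delta\|z\|,\tag{7}$$
*and $\|w\|\le\delta$ if $d(x)\ge3\beta/2$. Moreover, $\lambda(x)\ge\sigma/C$ and*
$$\tfrac{d}{dt}\|z\|\le-\tfrac12\lambda(x)\|z\|,\qquad\|\dot z\|\le-3\tfrac{d}{dt}\|z\|.\tag{8}$$

**Lemma 3.** *Assume (3) and (6). Then i) holds. If every $\delta$-solution has finitely many jumps, then ii) holds.*

### B. A correction that preserves the nominal law

Noise can displace the vehicle by order $\delta$ at each obstacle that it passes, and these displacements must not accumulate. We prevent this with a weak periodic field that acts only inside the zones.

Define the level $k_i\ge1$ by $\eta/8<R_is_{k_i}\le\eta/4$. Let $M_k:=\lceil1/(\sigma s_k)\rceil$ and $\theta(z):=z/\|z\|_\infty$. Fix a smooth $1$-periodic function $\varphi:\mathbb R\to[-1,1]$ equal to $0$ on $[-0.1,0.1]$, to $-1$ on $[0.2,0.4]$, and to $1$ on $[0.6,0.8]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[3\sigma,2\beta]$ and to $0$ outside $(2\sigma,3\beta)$. Set $G:=0$ outside the zones and, componentwise on $\mathcal O_i$,
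$$G_l(y):=K\delta R_i\,\chi(d(y))\,\varphi\big(M_{k_i}\theta_l(\Phi(y))\big),\qquad l=1,\dots,n.\tag{9}$$
Then (6) holds. Objective iii) also holds, because $\kappa(y,m)=-y$ for $d(y)\ge3\beta$.

**Lemma 4.** *Assume (3) and (9). Suppose that a $\delta$-solution flows from $x(t_0)\in\mathcal O_i$ to $x(t_1)\in\mathcal O_j$ with $d(x)\ge5\sigma$ throughout. Then $s_{k_j}\ge s_{k_i}$ and $\|\hat z(t_1)-\hat z(t_0)\|\le4\sqrt n\,\sigma s_{k_j}$.*

### C. Selection of the directions

Apply Lemma 1 to the directions $\hat c_i$ and levels $k_i$, with $\tau:=C_1\sigma$ and $C_1$ as in Lemma 5 below. We take $\delta_0$ so small that $B\tau\le1/2$.

A *schedule* assigns to each cell and each mode an *active* mark of that cell and a successor mode in which this mark is not active. Let $v_{i,m}$ be the direction of the active mark of the cell of $i$, and let $m'(i,m)$ be the corresponding successor. Then (3) follows from Lemma 1. Define the set of marks *ahead* of $\alpha$ by
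$$\mathcal S(\alpha):=\{\alpha':s(\alpha')>s(\alpha),\ \|v(\alpha')-v(\alpha)\|\le\tau s(\alpha')/2\}.$$

**Lemma 5.** *There is $C_1=C_1(n,\epsilon,\epsilon',\bar q)$ such that the following holds for the correction (9) and every schedule. If two consecutive jumps of a $\delta$-solution occur at poles with marks $\alpha$ and $\alpha'$, then $\alpha'\in\mathcal S(\alpha)$.*

The scale thus increases at each jump, so jumps are finite in number and every schedule meets i)–iii).

Since $\tau<b$, the set $\mathcal S(\alpha)$ has at most one mark per level. List it as $\alpha_1,\alpha_2,\dots$ by increasing scale, and put $\alpha_0:=\alpha$. Consecutive directions in this list differ by at most $\tau s(\alpha_{l+1})$, so Lemma 1 gives
$$\mu(\alpha_{l+1})\ge(B\tau)^{-(n-1)}\mu(\alpha_l)\ge2\mu(\alpha_l).\tag{10}$$

## V. Main Result

**Theorem 1.** *Fix $n\ge2$ and $0<\epsilon<\epsilon'$, and consider the worlds and controllers of Section III. There is $\delta_0=\delta_0(n,\epsilon,\epsilon')>0$ such that the following hold.*

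*(a) For each $q\ge2$ there is $\gamma_q>0$ such that, for all $N,J\ge1$,*
$$\gamma_q\,N^{-\frac1{(n-1)(q-1)J}}\ \le\ \delta^*(N,q,J)\ \le\ 5000\,\epsilon'\,N^{-\frac1{(n-1)(q-1)J}}.$$

*(b) For each $\delta\in(0,\delta_0]$ there is $\gamma_\delta>0$ such that, for all $N\ge1$ and $q\ge2$,*
$$\gamma_\delta\Big(1+\frac{\log N}{\log q}\Big)\ \le\ J^*(N,q,\delta)\ \le\ 1+\frac{\log_2N}{\lfloor\log_2q\rfloor}.$$

*(c) For each $\delta\in(0,\delta_0]$, every world has a two-mode controller that meets i) and ii), though not necessarily iii), and whose $\delta$-solutions jump at most once.*

*The constants $\gamma_q$ and $\gamma_\delta$ also depend on $n,\epsilon,\epsilon'$.*

We do not determine the order of $J^*$ when $q\to\infty$ and $\delta\to0$ together.

### A. Proof of achievability in (a) and (b)

*Item (a).* Take $\bar q=q$, and let the marks of colour $m$ be the active ones in mode $m$. At a mark $\alpha=\alpha_0$, choose a successor different from the colours of $\alpha_0,\dots,\alpha_{q-2}$, or of as many of these marks as exist.

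By Lemma 5, the next jump, if there is one, occurs at some $\alpha_l$ with $l\ge q-1$. By (10), the weight has then grown by a factor of at least $(B\tau)^{-(n-1)(q-1)}$. Weights lie in $[1,N]$, so $J+1$ jumps require
$$(BC_1K^2\delta)^{-(n-1)(q-1)J}\le N.$$
This fails for $\delta=\gamma_qN^{-1/((n-1)(q-1)J)}$ if $\gamma_q$ is small enough.

*Item (b).* Take $\bar q=2$ and $L:=\lfloor\log_2q\rfloor$. Identify $2^L$ of the modes with the binary strings indexed by $\mathbb Z/L\mathbb Z$, and let any remaining modes be copies of one of them. The *rank* of a cell is $\lfloor\log_2\mu\rfloor$. In mode $m$, the active colour of a cell is the bit of $m$ indexed by its rank modulo $L$.

By (10), the ranks of $\alpha_0,\alpha_1,\dots$ increase strictly. The marks of this list whose rank is less than $\operatorname{rank}(\alpha_0)+L$ therefore use distinct bits. Choose as successor a string in which none of them is active. By Lemma 5, the rank grows by at least $L$ from one jump to the next. Ranks lie in $[0,\log_2N]$, which gives the bound.

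### B. Proof of impossibility in (a) and (b)

Here $\epsilon'>\epsilon$ is arbitrary. Let $0<\delta\le\epsilon'/2$, let $D\ge0$ be an integer, and put
$$\Lambda:=22\epsilon'/\delta\ge44,\qquad\varrho_\ell:=10\epsilon'\Lambda^\ell,\qquad\ell=0,\dots,D.$$
The centres of *layer* $\ell$ form a maximal subset of the sphere $\|x\|=\varrho_\ell$ with mutual distances at least $5\epsilon'$. Assumption 1 holds.

The balls of radius $2\epsilon'$ about these centres are disjoint and lie in the shell $\big|\|x\|-\varrho_\ell\big|\le2\epsilon'$. By comparing volumes, layer $\ell$ has at most $2n(6\Lambda^\ell)^{n-1}$ obstacles. The total is therefore at most
$$(48\Lambda^D)^{n-1}.\tag{11}$$

For obstacle $i$ in layer $\ell$, let $\mathcal T_i$ be the part of that shell covered by the rays from the origin that meet $\mathcal B_{2\epsilon'}(c_i)$. These sets are pairwise disjoint. Each has an *outer face* and an *inner face*, at radii $\varrho_\ell+2\epsilon'$ and $\varrho_\ell-2\epsilon'$, and
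$$\|\hat x-\hat c_i\|\le4\epsilon'/\varrho_\ell\quad\text{for }x\in\mathcal T_i.\tag{12}$$

Fix any controller that meets i)–iii) in this world.

**Lemma 6.** *Every maximal noise-free solution from the outer face of $\mathcal T_i$ reaches the inner face without leaving $\mathcal T_i$. For each mode $m$, there is a point $\xi_{i,m}$ on the outer face such that some maximal noise-free solution from $(\xi_{i,m},m)$ jumps on the way.*

If $\ell<D$, maximality provides an obstacle $j$ in layer $\ell+1$ with
$$\|\hat c_j-\hat\xi_{i,m}\|\le5\epsilon'/\varrho_{\ell+1}.\tag{13}$$
Fix one such $j$ and call it the *feeder* of $(i,m)$. A *route* is a sequence $i_0,\dots,i_D$, with $i_\ell$ in layer $\ell$, in which each $i_{\ell+1}$ is the feeder of $(i_\ell,m)$ for at least one $m$. Each such $m$ is *exposed at $\ell$*.

**Lemma 7.** *For every route and every initial mode, some $\delta$-solution passes through consecutive stages $0,\dots,D$ with the following property. Stage $0$ contains a jump, and stage $t\ge1$ contains a jump whenever it begins in a mode exposed at $D-t$.*

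*Item (a).* Let $D=(q-1)J$, and suppose that no $\delta$-solution has more than $J$ jumps. Then every jump changes the mode, since otherwise it could be repeated forever. Build a route outward so that mode $(D-\ell)\bmod q$ is exposed at $\ell$. Apply Lemma 7 with initial mode $m_0=0$.

The first jump occurs in stage $t_0:=0$. Suppose that jump $j\le J$ occurs by the end of stage $t_{j-1}\le(j-1)(q-1)$, where $t_{j-1}\equiv m_{j-1}\pmod q$, and that it leads to mode $m_j$. Let $t_j$ be the least integer above $t_{j-1}$ that is congruent to $m_j$. Since $m_j\ne m_{j-1}$, we have $t_j\le j(q-1)\le D$.

At the start of stage $t_j$, either jump $j+1$ has already occurred, or the mode is $m_j$ and it is exposed. In both cases jump $j+1$ occurs by the end of that stage. Induction gives $J+1$ jumps, a contradiction.

Now put $\delta_1:=1056\,\epsilon'N^{-1/((n-1)D)}$. If $\delta_1\le\epsilon'/2$, then by (11) the world built for $\delta_1$ has at most $(48\Lambda)^{(n-1)D}=N$ obstacles. A $\delta_1$-solution is also a solution for every larger noise level, so $\delta^*\le\delta_1$.

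If $\delta_1>\epsilon'/2$, it suffices to show that $\delta^*\le2\epsilon'$, since $2\epsilon'<4\delta_1$. Let $\delta\ge2\epsilon'$ and take a single obstacle with centre $c$. Start at $x=c+\epsilon\hat c$ and hold the measurement at $y=c+\frac32\epsilon'\hat c$. If $y\in\mathcal F_m$ for some $m$, the flow $\dot x=-y$ enters the obstacle. Otherwise the solution can jump forever.

*Item (b).* We may assume $\delta_0\le\epsilon'/2$. By (12) and (13), the centres of all feeders of obstacle $i$ lie within $5\epsilon'\Lambda$ of $\Lambda c_i$. Hence there are at most $\Pi:=(2\Lambda+1)^n$ of them, whatever $q$ is.

Split the indices $0,\dots,D-1$ into blocks of length $H:=\lfloor\Pi\ln q\rfloor+1$. Build a route outward, choosing at each step a feeder that exposes at least a fraction $1/\Pi$ of the modes not yet exposed in the current block. Since $q(1-1/\Pi)^H<1$, every mode is exposed somewhere in each full block.

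The solution of Lemma 7 must jump during the stages of each full block, since otherwise its mode would be constant there. It therefore has at least $1+\lfloor D/H\rfloor\ge(D+1)/H$ jumps. For $N\ge48^{n-1}$, take the largest $D$ for which (11) is at most $N$. This gives
$$J^*\ge\frac{\ln N/(n-1)-\ln48}{H\ln\Lambda}.$$
Also $J^*\ge1$ for every $N$, because the proof of Lemma 6 applies to a single obstacle. These two bounds give (b).

### C. Proof of (c)

We use Section IV-A with $q=\bar q=2$ and successor $1-m$, but with other directions and another correction.

Treat the pairs $(i,m)$ in order of nondecreasing $R_i$, and put $s:=\eta/(4R_i)$. If a direction already created for mode $m$ lies within $s$ of $\hat c_i$, use it as $v_{i,m}$. Otherwise create a new direction as follows. If no direction of the other mode lies within $s/8$ of $\hat c_i$, take $\hat c_i$. If one does, take a unit vector at distance exactly $s/8$ from that direction.

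A new direction is within $s/4$ of $\hat c_i$, so it is more than $3s/4$ from the earlier directions of its mode. As $s$ never increases, this separation within each mode persists. It follows that a new direction is at least $s/8$ from all earlier directions of either mode. Thus (3) holds.

To a direction $v$ created at obstacle $i$, attach the half-line $\{tv:t\ge R_i\}$. By (1), distinct half-lines are at least $\eta/64$ apart. Those of mode $m$ contain all the points $a_{i,m}$ and $P_{i,m}$.

Let $\Delta$ be the distance to the half-lines of the current mode. Where $6\sigma\le\Delta\le10\sigma$, the gradient $\nabla\Delta$ is a unit vector, is locally $C/\sigma$-Lipschitz, and satisfies $\nabla\Delta(z)^\top z\le\Delta(z)$. Take a smooth $\tilde\chi:\mathbb R\to[0,1]$ equal to $1$ on $[7\sigma,9\sigma]$ and to $0$ outside $(6\sigma,10\sigma)$. With $\zeta:=\Phi(y)$, set
$$G(y):=\big(K\delta\|\zeta\|+20\sigma\lambda(y)\big)\,\tilde\chi(\Delta(\zeta))\,\nabla\Delta(\zeta).$$
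This correction satisfies (6).

In a core, $\Delta(z)\le5\sigma$. So (7) applies when $|\Delta(z)-8\sigma|\le\sigma/2$. Using $\|\zeta-z\|+|\lambda(y)-\lambda(x)|\le C\delta$, we obtain there
$$\tfrac d{dt}\Delta(z)\ge-9\sigma\lambda(x)+\tfrac12\big(K\delta\|\zeta\|+20\sigma\lambda(y)\big)-C\delta\|z\|>0.$$
Flows therefore preserve the inequality $\Delta(z)\ge8\sigma$.

After a jump, $z=x$ is within $5\sigma$ of a half-line of the previous mode, so $\Delta(z)\ge\eta/64-5\sigma>8\sigma$. The solution never reaches a core again and has no second jump. Lemma 3 completes the proof. $\square$

## VI. Numerical Example

Let $n=2$, $\epsilon=0.5$, $\epsilon'=1$ and $\delta=0.1$, so that $\Lambda=220$. Place $12$ equally spaced disks on the circle of radius $10$ and $2764$ on the circle of radius $2200$. Adjacent centres are about $5.18$ and $5.001$ apart, so this is the world of Section V-B with $D=1$. Every two-mode controller meeting i)–iii) has a $0.1$-solution with two jumps, although all gaps between obstacles are at least forty times the noise level.

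## Appendix

### 1) Proof of Lemma 1

For a cell $(k,o)$ of scale $s$, take $\bar q$ points on a great circle, starting at $o$ and spaced by arcs of length $s/(8\bar q)$. Associate the spherical caps of chordal radius $bs$ about these points with the $\bar q$ marks of the cell. The caps lie within $s/7$ of $o$, and all caps of level $k$ are at least $bs$ apart. Choosing each direction in its cap gives properties 1 and 2.

We choose the directions in order of increasing scale. For a mark $\alpha'$ of scale $s$, draw $v$ uniformly from its cap. Let $B_0\ge1$ be a constant to be fixed, and suppose $\tau\le\min(b,1/(4B_0))$.

Consider first the event that $v$ is within $\tau s$ of the direction of a mark of scale $s'\in[B_0\tau s,s)$. Such a direction lies within $2bs$ of the centre of the cap. By property 2, there are at most $C(s/s')^{n-1}$ candidates of scale $s'$. Each is approached with probability at most $C\tau^{n-1}$. Summing over the dyadic values of $s'$ bounds the probability by $CB_0^{-(n-1)}$. Fix $B_0$ so that this is at most $1/3$.

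Next let $X$ be the number of $j$ with $\|\hat c_j-v\|\le3B_0\tau s$. Only indices counted in $\mu(\alpha')$ can contribute, each with probability at most $C(B_0\tau)^{n-1}$. For $B$ large, Markov's inequality shows that $X>(B\tau)^{n-1}\mu(\alpha')$ has probability at most $1/3$. Take also $B>\max(1/b,4B_0)$, and choose $v(\alpha')$ outside both events.

If $\alpha$ is as in property 3, avoidance of the first event gives $s(\alpha)<B_0\tau s$. Every $\hat c_j$ counted in $\mu(\alpha)$ is then within $\frac54s(\alpha)+\tau s\le3B_0\tau s$ of $v(\alpha')$. Hence $\mu(\alpha)\le X\le(B\tau)^{n-1}\mu(\alpha')$. $\square$

### 2) Proof of Lemma 2

If $d(x)\ge3\beta/2$, then $\Phi$ is the identity near $x$ and $y$, and (7) holds with $w=x-y$.

Otherwise $\Phi'(x)f(x)=-\lambda(x)z$, and
$$w=\Phi'(x)\big(f(y)-f(x)\big)+\big(\Phi'(x)-\Phi'(y)\big)\Phi'(y)^{-1}G(y).$$
On $\mathcal O_i\cap\mathcal Y$ the field $f$ is locally $CR$-Lipschitz, so the first term has norm at most $CR\delta$. Since $d(y)\ge4\sigma$, we have $\|\Phi'(y)^{-1}\|\le C/\sigma$, while $\|G(y)\|\le C\sigma R$ by (6). The second term thus also has norm at most $CR\delta$. This proves (7).

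The inequality $h(d)\ge d$ gives $\lambda(x)\ge\sigma/C$. Since $K\delta=\sigma/K$ and $\lambda(y)\le\lambda(x)+C\delta$,
$$\|G(y)\|+\|w\|\le C(1/K+\sigma)\lambda(x)\|z\|\le\tfrac12\lambda(x)\|z\|.$$
Both inequalities in (8) follow. $\square$

### 3) Proof of Lemma 3

*Safety.* Let $3\epsilon/4\le\|x-c_i\|\le\epsilon$. Then $d(x),d(y)\le-\eta$, so $G(y)=0$. Also $f(x)=-\pi^\perp(\omega)a+\nu\omega$ with $\nu\ge R\eta/(r+d)$. Writing $x-c_i=(r+d)\omega+(a-c_i)$ and using (3),
$$(x-c_i)^\top f(x)\ge(r+d-\eta/4)\nu-\eta R/4\ge\eta R/4.$$
Replacing $f(x)$ by $f(y)$ changes this by at most $CR\delta$. So $\|x-c_i\|$ increases in this region, and i) follows.

*Completeness.* By (8), solutions are bounded. Each point of $\mathcal W$ lies in $\mathcal J_m$ or in the interior of $\mathcal F_m$, so a solution can always be continued with $y=x$. Maximal solutions, with or without noise, are therefore complete.

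*Reduction to one core.* In $\mathcal B_{\eta/8}(0)$ there are no jumps and $\dot x=-y$. This ball is forward invariant, and the stability and convergence claims in ii) hold inside it. Suppose that a solution flows forever in one mode without reaching it.

By (8), the solution meets cores at arbitrarily large times. In core $i$ we have $\|z-a_{i,m}\|\le5\sigma$. A passage from core $i$ to a different core $j$ has $z$-length at least $\eta$. By (8) it lowers $\|z\|$ by at least $\eta/3>10\sigma$, so $R_j<R_i$. Eventually, then, only one core is visited.

Each excursion from this core lowers $\|z\|$ by at most $10\sigma$, so it has $z$-length at most $30\sigma$. Hence, from some time on, $x$ remains in one zone with $d(x)\le35\sigma<\beta/2$.

*Motion near that core.* Put $E:=\dot x-f(x)$ and $\psi:=\omega^\top v$, with $\omega=\omega(x)$ and $v=v_{i,m}$. From (5),
$$\dot d=\frac R{r+d}\Big[(\sigma-d)_+-d_+\Big(\psi+\frac{d_+}R\Big)\Big]+\omega^\top E,\tag{14}$$
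$$\dot\psi\le-\frac{\sqrt{1-\psi^2}}{r+d}\Big(R\sqrt{1-\psi^2}-\|E\|\Big).\tag{15}$$
Here $\lambda(y)\le C\sigma$ and $\sigma^2\le\delta$, so $\|G(y)\|\le CK\delta R$. Where $G(y)\ne0$,
$$\Phi'(y)^{-1}=\pi^\parallel(\omega(y))+\pi^\perp(\omega(y))/\lambda(y),\qquad\lambda(y)\ge\sigma/C.$$
Since $\|\omega(y)-\omega\|\le C\delta$, it follows that
$$\|E\|\le CR/K,\qquad|\omega^\top E|\le CR\sigma/K.$$
If $d(x)\le\sigma$, then $G(y)=0$ and $\|E\|\le CR\delta$.

By (15), $\dot\psi\le-R/C$ whenever $|\psi|\le1/2$. So eventually either $\psi\le-1/2$ at all times or $\psi\ge1/2$ at all times.

In the first case the bracket in (14) is at least $\sigma/4$. Then $\dot d\ge R\sigma/C$, contradicting $d\le35\sigma$.

In the second case, (14) gives $\dot d\le-R\sigma/C$ for $d\ge\sigma$ and $\dot d\ge R\sigma/C$ for $d\le0$. Thus eventually $0\le d\le\sigma$. Since $y\in\mathcal F_m$, we have $\|x-P_{i,m}\|\ge3\sigma-\delta$, and hence $r\|\omega-v\|\ge\sigma$. Therefore $\sqrt{1-\psi^2}\ge\sigma/C$, and (15) gives $\dot\psi\le-R\sigma^2/C$. This contradicts $\psi\ge1/2$. $\square$

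### 4) Proof of Lemma 4

*Order of the zones.* Suppose that the solution leaves $\mathcal O_i$ at $x_0$ and, meeting no zone in between, enters a different zone $\mathcal O_{i'}$ after time $T$. During this time $\dot x=-y$, so the entry point is within $\delta\le\eta$ of $e^{-T}x_0$. The ray through $x_0$ thus meets $\mathcal B_{\epsilon'}(c_i)$ and $\mathcal B_{\epsilon'}(c_{i'})$ in disjoint segments, the second being closer to the origin.

For a ball $\mathcal B_{\epsilon'}(c)$, the norms of the endpoints of such a segment have product $\|c\|^2-\epsilon'^2$. Hence $R_{i'}<R_i$, and the scales of the visited zones never decrease.

Cut $[t_0,t_1]$ at the last time at which each visited level is met. This gives one interval $I_k$ per visited level $k$. After its initial instant, $I_k$ meets only zones of level $k$, and it ends in one of them. Lemma 2 applies throughout, because $\mathcal B_{\eta/8}(0)$ is forward invariant and meets no zone.

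*Drift on $I_k$.* In a zone of level $k$ we have $\|z\|_\infty\ge1/(Cs_k)$. By (1),
$$M_k\|\theta(\Phi(y))-\theta(z)\|_\infty\le C\delta/\sigma\le0.05.\tag{16}$$
When $x$ is outside the zones, $G(y)=0$.

At almost every time there is an index $p$ with $|\theta_p(z)|=1$ and $\frac d{dt}\|z\|_\infty=\theta_p\dot z_p$. As $M_k$ is an integer, (16) gives $G_p(y)=0$. Then (7) yields, for each $l$,
$$\dot\theta_l=\frac{G_l(y)+w_l-\theta_l\theta_pw_p}{\|z\|_\infty}.$$

Suppose that $M_k\theta_l\in[0.25,0.35]+\mathbb Z$. Then $G_l(y)\le0$ by (16). If $d(x)<3\beta/2$, we have $G_l(y)=-K\delta R\le-2\|w\|$, so $\dot\theta_l\le0$. Otherwise $\lambda(x)=1$ and $\dot\theta_l\le2\sqrt n\,\delta/\|z\|$. In both cases, (8) gives
$$\dot\theta_l\le4\sqrt n\,\delta\,\tfrac d{dt}\|z\|^{-1}.$$

At the end of $I_k$ we have $\|z\|^{-1}\le Cs_k$. So, while it stays in one of these intervals, $M_k\theta_l$ rises by at most $CM_k\delta s_k\le C/K^2<0.1$. It cannot cross any of them upward. Symmetrically, it cannot cross any interval of $[0.65,0.75]+\mathbb Z$ downward.

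Thus each $\theta_l$ changes by at most $2/M_k\le2\sigma s_k$ on $I_k$. Summing over the dyadic scales up to $s_{k_j}$ gives at most $4\sigma s_{k_j}$. The map $\theta\mapsto\theta/\|\theta\|=\hat z$ is $1$-Lipschitz on $\{\|\theta\|\ge1\}$, which completes the proof. $\square$

### 5) Proof of Lemma 5

Just after the first jump, $z=x$ lies outside the cores of the new mode and within $5\sigma$ of a pole with direction $v(\alpha)$. By (1), $\|\hat z-v(\alpha)\|\le C\sigma s(\alpha)$. The same estimate holds in any core, with the active mark of that core in place of $\alpha$.

Put $\alpha^0:=\alpha$. Let $\alpha^1,\dots,\alpha^p=\alpha'$ be the marks of the successive cores met up to the next jump. Apply Lemma 4 to the flow up to the first core and to each passage from one core to the next. The scales $s(\alpha^l)$ are then nondecreasing, and
$$\|v(\alpha^{l+1})-v(\alpha^l)\|\le C_0\sigma s(\alpha^{l+1}).$$
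The constant $C_0$ does not depend on $K$, $\delta$ or $\tau$, since only (3) and (9) were used. Set $C_1:=4C_0$.

As $\tau<b$, consecutive marks of equal scale coincide by Lemma 1. Summing over the distinct dyadic scales gives $\|v(\alpha')-v(\alpha)\|\le\tau s(\alpha')/2$. Finally, $\alpha'$ is active in the new mode and $\alpha$ is not. The two marks therefore differ, which forces $s(\alpha')>s(\alpha)$. $\square$

### 6) Proof of Lemma 6

Near $\partial\mathcal T_i$, every noise-free flow is $\dot x=-x$, by iii). A solution can therefore leave $\mathcal T_i$ only through the inner face, and by ii) it does so.

Fix $m$. Extend $\kappa(x,m)+x$ from the compact set $\mathcal F_m\cap\mathcal T_i$ to a Lipschitz map on $\mathbb R^n$. Multiply it by a smooth cutoff that equals $1$ on $\mathcal B_{\epsilon'}(c_i)$ and $0$ outside $\mathcal B_{3\epsilon'/2}(c_i)$, and subtract $x$. The resulting Lipschitz field $g$ equals $\kappa(\cdot,m)$ on $\mathcal F_m\cap\mathcal T_i$ and equals $-x$ outside $\mathcal B_{3\epsilon'/2}(c_i)$.

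Suppose that no point $\xi_{i,m}$ exists. By uniqueness, the orbits of $g$ from the outer face coincide with noise-free solutions until they reach the inner face. They avoid $c_i$ by i). The orbits from the rest of the sphere $\|x\|=\varrho_\ell+2\epsilon'$ are radial and also avoid $c_i$.

All these orbits cross the sphere $\|x\|=\varrho_\ell-2\epsilon'$ transversally, so the hitting time is continuous. The flow thus deforms the outer sphere, within $\mathbb R^n\setminus\{c_i\}$, into a ball that does not contain $c_i$. This is impossible, because the outer sphere has degree one about $c_i$. $\square$

### 7) Proof of Lemma 7

For the initial mode $m$, stage $0$ is the jumping solution of Lemma 6 from $(\xi_{i_D,m},m)$, stopped at the inner face.

Suppose that a stage has ended at a point $x_0$ on the inner face of $\mathcal T_{i_{\ell+1}}$. Let $m^*$ be the current mode if it is exposed at $\ell$, and any mode exposed at $\ell$ otherwise. Put
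$$\xi:=\xi_{i_\ell,m^*},\qquad\rho:=\frac{\|\xi\|}{\|x_0\|}\le\frac12,\qquad e:=\frac{\rho x_0-\xi}{1-\rho}.$$
Then $\xi+e=\rho(x_0+e)$. By (12) and (13),
$$\|e\|\le2\|\xi\|\,\|\hat x_0-\hat\xi\|\le2\cdot1.2\varrho_\ell\cdot\frac{9\epsilon'}{\varrho_{\ell+1}}\le\delta.$$

The radial segment from $x_0+e$ to $\xi+e$ has norms strictly between $\varrho_\ell+\epsilon'$ and $\varrho_{\ell+1}-\epsilon'$. By ii) and iii), a maximal noise-free solution $y$ from $x_0+e$ in the current mode traverses this segment, whatever jumps it makes. Then $x:=y-e$, with the same modes, is a $\delta$-solution from $x_0$ to $\xi$.

Complete the stage with a noise-free solution from $\xi$ to the inner face of $\mathcal T_{i_\ell}$. If the mode on arrival at $\xi$ is $m^*$, use the jumping solution of Lemma 6. A stage that begins in an exposed mode then contains a jump, either before $\xi$ or after it. $\square$
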